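# WHY IT IS A COUNT: AMID ENOUGH LEARNABLE DATA, A TRANSFORMER LEARNS RARE EXAMPLES LIKE A PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why should a few hundred examples have the same effect in a dataset of any size? The existing explanation is a calculation in a five-parameter model, to first order in the step size, and it does not cover Adam. We prove a count law for the networks themselves. Take any smooth backbone followed by a transformer's final normalization and unembedding, and train it with clipped Adam or clipped SGD at a fixed learning rate. Suppose that it learns the clean task, that its rescaled weights converge on clean data, and that its margin obeys a Łojasiewicz inequality, which we verify in two broad cases. As the dataset size $N$ grows, training on a stream with $K$ contaminated batches then converges to $K$ steps of an explicit perceptron. The limit contains neither $N$, nor the positions of the batches, nor the batch size. The clean data survive only as a constraint on the margin. For SGD, when that constraint leaves room, the dose is an integer of order $1/(\text{learning rate}\times\text{clipping threshold})$. Without the normalization the law generally fails. In a homogeneous network of degree $L$ the dose is of order $(\log N)^{1/L}$ with clipping and $(\log N)^{2/L-1}$ without it.

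## 1 INTRODUCTION

Souly et al. (2025) found that the number of documents needed to backdoor a language model hardly changes with the amount of clean data. They conjectured that the operative quantity is the number of gradient steps that touch the poison. Anonymous (2026) observed the same law for the formation of a mechanism in a small transformer, and saw it break when the special examples were packed into a few batches. They explain it with two competing routes, each a product of two scalars. Their theorem holds to first order in the step, and they note that it does not extend to the optimizer they trained with. Is the count law a property of the transformer and its optimizer, and if so, which parts of them produce it?

We answer this for clean data that can be learned without error, as in their experiment. Three effects combine.

First, $N$ clean examples drive the logit margin to about $\log N$. Behind a final normalization the output layer supplies this growth, so the backbone has no need to grow.

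Second, a misclassified special example sends the backbone a gradient of order $\log N$. Clipping turns it into a step of fixed size.

Third, the clean data act like a wall. If the step leaves the clean margin below $(1-c)\log N$, their total gradient is a positive power of $N$, and they restore the margin. Above $(1+c)\log N$ their total gradient vanishes.

The difficulty is at the wall itself. A backbone that has maximized its margin can sit on a flat and singular set, and the clean gradients could carry it along that set. We show that they do not. The proof uses the fact that a transformer's output layer is a product of two trained factors, the normalization gain and the unembedding.

**Contributions.**

1. **What training converges to.** For any smooth backbone, under clipped Adam or SGD, we identify the limit of the trained network as $N\to\infty$. It is a perceptron that takes one step per contaminated batch. This proves the sequential-steps conjecture in our setting (Section 4.1).
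2. **How many batches it takes.** When the special examples can be fitted without disturbing the clean features, we bound the dose under SGD from both sides (Section 4.3).
3. **When it is not a count.** We determine the order of the dose in smooth homogeneous networks. It is a count only for unclipped networks of degree two (Section 5).

Table 1. The dose as $N$ grows, under the hypotheses of each theorem. Here $\eta$ is the learning rate and $\tau$ the clipping threshold.

| network | optimizer | dose | theorem |
|---|---|---|---|
| normalized | clipped Adam or SGD | independent of $N$ | 4.3 |
| normalized | clipped SGD | $\asymp 1/(\eta\tau)$ | 4.7 |
| homogeneous, degree $L$ | clipped SGD | $\asymp(\log N)^{1/L}/\eta$ | 5.1 |
| homogeneous, degree $L$ | plain SGD | $\asymp(\log N)^{2/L-1}/\eta$ | 5.1 |

## 2 RELATED WORK

*Counts and fractions.* Experiments find a count in some settings (Souly et al., 2025; Pallakonda et al., 2026) and a fraction in others (Draganov et al., 2026). Dilution can even strengthen a poison (Clarke et al., 2026). Recent theory treats solvable models (Flynn et al., 2026; Halder et al., 2026; Seddik & Seddik, 2026). The closest result is Theorem 4.3 of Anonymous (2026). Two ideas come from that paper: examples that are already answered have little left to contribute, and clipping caps what one batch can do. We know of no earlier limit theorem for a fixed count in a general architecture.

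*Late training.* The logarithmic margin is due to Soudry et al. (2018). Lyu & Li (2020) proved that a smoothed normalized margin increases in homogeneous networks, and Proposition 4.4 adapts their argument. Kunin et al. (2023) cover normalization layers. Adam behaves like gradient descent once gradients fall below its stabilizing constant (Wang et al., 2021; Fan & Szepesvári, 2026). These works hold the data distribution fixed. In ours the share of special examples vanishes as training lengthens.

*Perceptrons and projections.* Logistic regression reduces to a perceptron at large step sizes (Tyurin, 2025), and to projections onto margin constraints in continual learning (Evron et al., 2023). Li et al. (2022) derive projected dynamics near a manifold of minimizers as the step size vanishes. Our step size is fixed and our loss has no minimizer. Our dose bounds localize the perceptron argument (Novikoff, 1962), and our length bounds follow Łojasiewicz's method (Bolte et al., 2007).

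## 3 THE SETTING: NETWORKS, OPTIMIZERS AND STREAMS

### 3.1 NETWORKS AND MARGINS

Write $\Lambda=\log N$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

Clean examples $(x,y)$ are drawn independently from a distribution $\mathscr D$ with compact support in $\mathbb R^p\times\{1,\dots,V\}$. Every ball of radius $r\le1$ centred in the support has mass at least $cr^C$. This includes every distribution on finitely many prompts, and also continuous distributions, in which no example repeats.

The loss is the cross-entropy of the logits $z(\theta;x)$. A *pair* $a=(x,y,y')$ is an example together with a wrong class $y'$, and its *margin* is $q_a=z_y-z_{y'}$. Put
$$m(\theta)=\min_{a\text{ clean}}q_a(\theta),\qquad \mathscr L(\theta)=\mathbb E_{\mathscr D}\sum_{y'\ne y}e^{-q_a(\theta)},\qquad F=-\log\mathscr L .$$
The quantity $\mathscr L$ bounds the clean loss, and $F$ is a smoothed version of $m$.

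**DEFINITION 3.1** (*Two kinds of network*). A network is *normalized* if $\theta=(w,\varphi)$ and
$$z(\theta;x)=U(w)\,h(\varphi;x),$$
where $h$ is bounded and the entries of the matrix $U$ are quadratic forms in $w$. We call $w$ the *head* and $\varphi$ the *backbone*. The network has *unit features* if $|h|=1$. A network is *homogeneous of degree* $L\ge1$ if $z(r\theta;x)=r^Lz(\theta;x)$ for $r>0$.

On a neighbourhood of the compact sets that occur, we assume that $z$ and its first two $\theta$-derivatives are jointly continuous, and that $z$ and $\nabla_\theta z$ are Lipschitz in $x$.

A decoder with softmax attention, RoPE and SwiGLU is a normalized network with unit features, provided its unembedding $W$ is untied and the stabilizing constant of its last RMSNorm is zero. In that case $U$ is a multiple of $W\operatorname{diag}(\text{gain})$. For normalized networks we write $\omega=w/\sqrt\Lambda$, so that $q_a(w,\varphi)=\Lambda\,q_a(\omega,\varphi)$.

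### 3.2 THE OPTIMIZER AND THE STREAM

Let $g_t$ be the mean gradient of a batch of $B$ examples, clipped to norm $\tau$. The buffers and the update are
$$b_t=\beta_1b_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\theta_{t+1}=\theta_t-\eta b_t\ \ \text{(SGD)},\qquad \theta_{t+1}=\theta_t-\eta\,\frac{b_t}{\sqrt{v_t}+\varepsilon}\ \ \text{(Adam)}.$$
Operations are coordinatewise, $\beta_1,\beta_2\in[0,1)$ and $\varepsilon>0$. The hyperparameters stay fixed as $N$ grows. We omit Adam's bias corrections, which tend to one exponentially fast. By the size of the buffers we mean $|b|+|\sqrt v|$.

One isolated gradient $g$ moves the weights by $-\eta\Psi(g)$ in total, where
$$\Psi(g)=g\ \ \text{(SGD)},\qquad \Psi(g)=\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j\,g}{\sqrt{(1-\beta_2)\beta_2^j\,g^2}+\varepsilon}\ \ \text{(Adam)}.$$

**DEFINITION 3.2** (*A spaced stream*). Draw $N$ clean examples and cut them into batches. At steps $t_1<\dots<t_K$, replace part of the batch by a list $S_k$ of *special* examples. These are arbitrary and do not depend on $N$. The $K$ altered batches are *contaminated*. The stream is *spaced* if each of the $K+1$ *clean stretches* around them lasts at least $N/\Lambda^{C}$ steps.

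Even spacing qualifies. So does uniformly random placement, with probability tending to one.

## 4 WHAT TRAINING CONVERGES TO, AND HOW MANY BATCHES IT TAKES

### 4.1 THE LIMIT IS A PERCEPTRON

In this section the network is normalized. Let $|\partial m|$ be the *slope* of the margin in the backbone. It is the least norm of a convex combination of the gradients $\nabla_\varphi q_a$ of the pairs that attain the minimum.

**ASSUMPTION 4.1** (*The clean task*).

**(A1, it has been learned.)** Just before step $t_1$ we have $(\omega,\varphi)\to(\bar\omega,\bar\varphi)$ as $N\to\infty$. Moreover $\mathscr L\le\Lambda^C/N$, and the buffers are at most $N^{-c}$.

**(A2, a Łojasiewicz inequality.)** There are a bounded open set $\mathscr V\ni\bar\varphi$, an exponent $\alpha\in(1,2]$ and a Lipschitz function $m^\star(\omega)$ such that, for $\omega$ near $\bar\omega$ and $\varphi\in\mathscr V$,
$$m(\omega,\varphi)>\tfrac12,\qquad 0\le m^\star(\omega)-m(\omega,\varphi)\le C\,|\partial m|(\omega,\varphi)^\alpha .$$

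Neither part mentions the special examples. Section 4.2 shows when they hold.

Part (A1) implies $m(\bar\omega,\bar\varphi)\ge1$. Let $\Pi(\varphi)$ be the point reached by following the steepest ascent of $m(\bar\omega,\cdot)$ from $\varphi$ until $m\ge1$. If this takes infinite time, $\Pi(\varphi)$ is the limit of the ascent. Appendix A.3 shows that $\Pi$ is well defined.

**DEFINITION 4.2** (*The constrained perceptron*). Freeze the head at $\bar\omega$ and put $\varphi_1=\bar\varphi$. For each example in $S_k$ that $\varphi_k$ misclassifies, take the gradient $\nabla_\varphi q_a$ against the winning class, and let $G_k$ be the sum of these gradients. Then
$$\varphi_{k+1}=\Pi(\varphi_k+d_k),\qquad d_k=\eta\,\Psi\big(\tau G_k/|G_k|\big),\tag{1}$$
with $d_k=0$ if there is no mistake. The recursion is *regular* if, for every $k\le K$:

- each example in $S_k$ has a unique largest logit at $\varphi_k$;
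- $G_k\ne0$ if there is a mistake;
- the closed ball of radius $|d_k|$ about $\varphi_k$ and the ascent path lie in a compact subset of $\mathscr V$.

**THEOREM 4.3** (*The count law*). *Suppose that Assumption 4.1 holds and that (1) is regular. Train with clipped Adam or clipped SGD on any spaced stream. Almost surely, the weights at the end of training satisfy*
$$\big(w/\sqrt{\log N},\ \varphi\big)\longrightarrow(\bar\omega,\varphi_{K+1})\qquad(N\to\infty).$$
*For large $N$, every clean example is classified correctly at every step from $t_1$ on. The final clean loss is at most $\Lambda^C/N$.*

On every input where the network is continuous, the logits divided by $\log N$ therefore converge to $U(\bar\omega)h(\varphi_{K+1};x)$. This includes inputs never seen in training. Four consequences follow.

**A count.** Unless the limiting logits tie, the prediction on a test input is the same for all large $N$. Whether $K$ batches install a behaviour is decided by (1).

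**Position does not matter.** All spaced placements of $S_1,\dots,S_K$, in that order, have the same limit.

**Batches are what is counted.** The step $d_k$ depends only on the direction of $G_k$. Repeating the special examples ten times within their batch changes nothing, whereas placing them in ten batches allows ten steps.

**Clean accuracy shows nothing.** It is perfect throughout. Given the starting point, even the clean distribution enters (1) only through its support.

### 4.2 WHEN THE ASSUMPTION HOLDS

Once the clean data are fitted, the only substantial content of (A1) is that the backbone stays bounded.

**PROPOSITION 4.4** (*The clean run*). *Fix $c_0>0$ and a compact set $\mathscr K$ of backbones. Train on clean data from a checkpoint with $F\ge c_0|w|^2$ and buffers at most $e^{-F/2}$. With probability tending to one as the initial $|w|$ grows, either the backbone leaves $\mathscr K$, or*
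$$F(\theta_t)=\log t+O(\log\log t),\qquad |w_t|^2\asymp\log t,$$
*and $|\theta_t-\theta_{t'}|\to0$ whenever $t\to\infty$ and $t\le t'\le t(\log t)^C$.*

In the second case, every sequence of dataset sizes has a subsequence that satisfies (A1). The sizes $N$ and $10N$ then share the same $(\bar\omega,\bar\varphi)$, and hence the same perceptron. If the rescaled clean run converges, all sizes share it.

When $\mathscr D$ has finitely many inputs $x_1,\dots,x_n$ and the features are unit vectors, let $Z(\varphi)=(h(\varphi;x_i))_{i\le n}$. This is a map into a product of spheres.

**PROPOSITION 4.5** (*Two cases of A2*). *Part (A2) holds in each of the following cases.*

*(a) The features are unit vectors and $\mathscr D$ is finite. On the closure of $\mathscr V$, $m(\bar\omega,\cdot)>\frac12$ and the Jacobian $DZ$ is onto the tangent space.*

*(b) The head is one scalar, $h$ is real-analytic, and the support of $\mathscr D$ is subanalytic. The set $\mathscr V$ is a small neighbourhood of a compact set of local maximizers of $m(\bar\omega,\cdot)$ that contains $\bar\varphi$ and on which $m$ is constant.*

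Case (a) is the usual overparameterization condition, and it allows the standard head. Case (b) covers a cosine classifier with logit scale $w^2$. It allows infinitely many clean inputs and any singularity of the backbone.

### 4.3 THE SIZE OF THE DOSE

The limiting dose can be infinite. If $\bar\varphi$ is a strict local maximizer with margin $1$, then $\Pi$ undoes every small step. A finite dose requires a direction that the clean data permit.

From now on every $S_k$ is the same list $S$. The *dose* is the least $k$ such that all of $S$ is classified correctly after the $k$-th contaminated batch and the clean stretch that follows it.

Write $u$ for the variable that moves and $\bar u$ for its starting point. Here $u=\varphi$, with the head frozen at $\bar\omega$. Define the perceptron loss
$$H(u)=\sum_{(x,y)\in S}\max\Big(0,\,-\min_{y'\ne y}q_{(x,y,y')}(u)\Big).$$

**DEFINITION 4.6** (*Room*). There is *room* if $H(\bar u)>0$ and the following holds for some $\sigma>0$ and $\Delta>H(\bar u)$. At every point of
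$$\mathscr B=\{u:\ |u-\bar u|\le13\Delta/\sigma,\ \ m(u)\ge\tfrac12,\ \ H(u)\le\Delta\}$$
there is a unit vector $e$ such that:

- **(R1)** $\langle e,\nabla q_j\rangle\ge\sigma$ for every special pair $j$ with $q_j(u)\le\frac12$;
- **(R2)** $DZ$ is onto and $DZ\,e=0$.

For example, take two classes and one misclassified special input whose feature does not point exactly the wrong way. There is room if the joint Jacobian of the clean and special features has its least singular value bounded below on a large enough ball.

**THEOREM 4.7** (*A finite dose*). *Assume (A1), unit features, a finite $\mathscr D$, and room. Let $\eta$ be small.*

*(i) For SGD, the recursion (1) stops making mistakes after $K^\star$ steps, where*
$$\frac{c}{\eta\tau}\le K^\star\le\frac{C}{\eta\tau}$$
*and $c,C$ do not depend on $\eta$ or $\tau$. If no logits tie along the way, then almost surely the dose of the network equals $K^\star$ for all large $N$.*

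*(ii) Suppose that all backbones with $m\ge1$ have the same clean features. Let $\varphi_k\in\mathscr B$, and let $P$ be the orthogonal projection onto $\ker DZ(\varphi_k)$. For Adam and for SGD,*
$$\varphi_{k+1}=\varphi_k+Pd_k+O(|d_k|^{5/4}).$$

The hypothesis of (ii) is a form of neural collapse (Papyan et al., 2020). Under it, a clean stretch removes the part of a step that the clean features can see, and keeps the rest.

## 5 WITHOUT NORMALIZATION: HOW DEPTH SETS THE DOSE

Now let the network be homogeneous of degree $L$. Examples are deep linear networks and bias-free networks with monomial or bilinear activations. To reach margin $\Lambda$, the weights must grow to norm of order $R=\Lambda^{1/L}$.

Put $u=\theta/R$. In Definition 4.6, replace (R2) by the condition that $\langle e,\nabla q_a\rangle\ge\sigma$ for every clean pair. For a linear classifier, this condition and (R1) hold whenever the clean and special examples are jointly separable.

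**THEOREM 5.1** (*The depth law*). *Train with SGD without momentum, with $\tau\in(0,\infty]$ and $\Lambda^{-C}\le\eta\le C$. Suppose that just before step $t_1$ we have $\theta/R\to\bar u$ and $\mathscr L\le\Lambda^C/N$, and that there is room. Put*
$$\delta=\frac{\eta}{R}\min\Big(\tau,\frac{R^{L-1}}{B}\Big).$$
*There are $\delta_0,c,C>0$ such that the following holds almost surely for large $N$. If $\delta\le\delta_0$, then on any spaced stream with at least $C/\delta$ contaminated batches,*
$$c/\delta\ \le\ \text{dose}\ \le\ C/\delta .$$

This gives the last two rows of Table 1. With clipping, the weights grow and the step does not, so the dose diverges at every depth.

Without clipping, the step grows like $R^{L-1}$. It keeps pace with the weights exactly when $L=2$, the degree of the write-times-read products of Anonymous (2026). For $L>2$ the step grows faster, and more clean data lower the dose. The theorem follows this decline until the dose reaches a constant, where $\delta\le\delta_0$ fails.

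## 6 DISCUSSION AND CONCLUSION

Learnable clean data set a margin of $\log N$ and then hold it. The dose is a distance divided by a step. A final normalization lets the distance stay independent of $N$, and clipping does the same for the step. Standard transformer training includes both.

*What this says about poisoning.* In the regime of Theorem 4.3, more learnable data buy no protection, and clean accuracy gives no warning. The defender controls the size of a clipped step and the room that the clean data leave. The attacker gains by spreading examples over more batches.

*Limitations.* The clean task must be learnable without error, and there is no weight decay. Natural text has irreducible loss, so the theorems do not settle pretraining, and they do not describe backdoors that fade. We assume that the backbone stays bounded, and we verify (A2) only in the two cases of Proposition 4.5. The error terms decay slowly, through powers of $\log N$. For Adam the limit needs clean gradients below $\varepsilon$, which a short run may not reach. The bounds on the size of the dose are for SGD and a repeated list of special examples. Nonsmooth activations such as ReLU are not covered.

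## A PROOFS

### A.1 THE SMOOTHED MARGIN

Call a set of weights *admissible* if its rescaled points, $(\omega,\varphi)$ or $\theta/R$, lie in a fixed compact set on which $m$ is positive. On such a set $m(\theta)\ge c\Lambda$, and all margins are $O(\Lambda)$. Their first two $\theta$-derivatives, and the Lipschitz constants in $x$, are $\Lambda^{O(1)}$.

Let $\lambda$ be the probability measure on clean pairs with density $e^{-q_a}/\mathscr L$, so that $\nabla F=\int\nabla q_a\,d\lambda$. Then
$$F=m(\theta)+O(\log\Lambda),\qquad \int q_a(\theta)\,d\lambda=m(\theta)+O(\log\Lambda).\tag{2}$$
Indeed $\mathscr L\le Ve^{-m}$, while a ball of radius $\Lambda^{-C}$ about a minimizing input gives $\mathscr L\ge\Lambda^{-O(1)}e^{-m}$. This is the first estimate. It implies $\lambda\{q_a>m+C\log\Lambda\}\le1/\Lambda$ for large $C$, which gives the second.

### A.2 A CLEAN STRETCH IS A GRADIENT FLOW

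**LEMMA A.1** (*Averaging*). *Consider at most $N$ consecutive clean steps that stay in an admissible set and start with buffers at most $N^{-c}$. There is $c'>0$ such that, outside an event of probability $e^{-N^{c'}}$, the iterates stay within $N^{-c'}$ of a path satisfying*
$$\frac{d\theta}{dt}=\eta'\mathscr L(\theta)\big(\nabla F(\theta)+O(N^{-c'})\big).\tag{3}$$
*Here $\eta'=\eta$ for SGD and $\eta'=\eta/\varepsilon$ for Adam. The buffers stay below $N^{-c'}$.*

*Proof.* Decrease $c$ so that $m(\theta)\ge c\Lambda$. By (2), every clean gradient has norm at most $\Lambda^{O(1)}\mathscr L\le\Lambda^{O(1)}N^{-c}$. So clipping is inactive, and the buffers obey the last bound.

Unroll the momentum. Under Adam, the total contribution of $g_t$ to the updates is
$$-\eta\sum_{j\ge0}\frac{(1-\beta_1)\beta_1^j\,g_t}{\sqrt{v_{t+j}}+\varepsilon}=-\eta'g_t+O(N^{-c/2}|g_t|),$$
where $v$ is read as $0$ beyond the last step considered. Under SGD it is exactly $-\eta'g_t$. Let $\tilde\theta$ start at the same point as $\theta$ and make this whole move at step $t$. The two sequences differ only by the initial and the pending momentum, so $|\tilde\theta_t-\theta_t|=O(N^{-c/2})$.

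Cut the steps into blocks of length $\ell=\lceil N^{c/4}\rceil$. Within a block the weights move by $O(N^{-c/2})$, so every $e^{-q_a}$ changes by a factor $1+O(N^{-c/3})$. Also $1+\sum_{y'}e^{-q_a}=1+O(N^{-c})$. Hence, up to $O(N^{-c/4})$, the vector $-g_t/\mathscr L$ is the batch mean of
$$(x,y)\longmapsto\sum_{y'\ne y}e^{-q_a}\nabla q_a/\mathscr L,$$
evaluated at the start of the block. This function has mean $\nabla F$. Its size and its Lipschitz constant are $\Lambda^{O(1)}$.

Partition the support into $O(N^{p\gamma})$ cells of diameter $N^{-\gamma}$, with $\gamma>0$ small. By Hoeffding's inequality and a union bound, outside the stated event every cell's frequency is within $\ell^{-1/3}$ of its mass in every window of $\ell$ steps. The block mean of every such function is then within $\Lambda^{O(1)}(N^{p\gamma}\ell^{-1/3}+N^{-\gamma})$ of its expectation.

Interpolating $\tilde\theta$ linearly between block ends gives (3). The last, incomplete block moves the weights by only $O(N^{-c/2})$. ∎

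The failure probabilities are summable in $N$, so we discard these events by Borel–Cantelli. We apply the lemma up to the first exit from an admissible set. In each use, our estimates keep the path in the interior of that set, so no exit occurs.

Introduce the clock $dM=\eta'\mathscr L\,dt$, in which $d\theta/dM=\nabla F+O(N^{-c'})$. Euler's identity gives $\langle w,\nabla_wF\rangle=2\int q_a\,d\lambda\ge c\Lambda$ for a normalized network, so $|\nabla F|\ge c\sqrt\Lambda$. For a homogeneous network it gives $|\nabla F|\ge cR^{L-1}\ge c$. In both cases the error in (3) is negligible against $\nabla F$. Therefore
$$\frac{dF}{dM}\ge\tfrac12|\nabla F|^2,\qquad \Lambda^{-C}\le\frac{d\,e^F}{dt}=\eta'\frac{dF}{dM}\le\Lambda^C.\tag{4}$$
Integrating over a clean stretch of a spaced stream,
$$F_{\rm end}=\max(F_{\rm start},\Lambda)+O(\log\Lambda).\tag{5}$$
The upper bound in (5) also holds on any piece of the stretch.

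For a normalized network, (4) and $|\nabla F|\ge c\sqrt\Lambda$ give
$$\text{length of the path}\le C\Lambda^{-1/2}\times\text{rise of }F.\tag{6}$$
This is where the quadratic head is used. A linear head would not give the factor $\Lambda^{-1/2}$.

### A.3 THE BACKBONE SETTLES

The function $m(\bar\omega,\cdot)$ is a minimum of functions with locally bounded Hessians. It is therefore locally a concave function plus a quadratic. Its steepest ascent $\chi(s)$ exists and is unique (Brézis, 1973). For almost every $s$, the velocity $\chi'$ is the least-norm convex combination of the active gradients, and $(m\circ\chi)'=|\chi'|^2$.

By (A2), $|\chi'|\ge c\,(m^\star-m)^{1/\alpha}$. Integrating,
$$\text{length of the ascent}\le C\,(\text{rise of }m)^{1-1/\alpha}.\tag{7}$$
An ascent that stays in a compact subset of $\mathscr V$ thus converges, with $m\to m^\star(\bar\omega)\ge1$. So $\Pi$ is well defined.

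For the path (3), use the clock $s=\Lambda M$ and put $\xi=\nabla_\varphi F/\Lambda=\int\nabla_\varphi q_a(\omega,\varphi)\,d\lambda$. Since $|\nabla_wF|\le C\sqrt\Lambda$,
$$\varphi'=\xi+O(N^{-c'}),\qquad|\omega'|\le C/\Lambda,\qquad F'/\Lambda\ge\tfrac12|\xi|^2.\tag{8}$$
Let $\nu=C\log\Lambda/\Lambda$. The minimum margin is at most the $\lambda$-average. So Taylor's formula and (2) give, for $\psi$ near $\varphi$,
$$m(\omega,\psi)\le m(\omega,\varphi)+\langle\xi,\psi-\varphi\rangle+C_0|\psi-\varphi|^2+\nu.\tag{9}$$

**LEMMA A.2** (*Settling*). *Assume (A2). Let a clean stretch start with $\omega=\bar\omega+o(1)$ and $m^\star(\omega)\ge1-O(\nu)$. While $\varphi$ stays in a compact subset of $\mathscr V$, the rescaled head $\omega$ moves by $o(1)$. On any piece where $F$ rises by at most $\vartheta\Lambda$, the backbone's path has length at most $C\vartheta^{1-1/\alpha}+o(1)$.*

*Proof.* *Step 1: (A2) passes to the smoothed margin.* Put $X=m^\star(\omega)-F/\Lambda$. We claim that
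$$X\le C(|\xi|^2+\nu)^{\alpha/2}.\tag{10}$$
Since $X$ is bounded, we may suppose that $|\xi|$ is small. Let $\psi$ maximize $m(\omega,\cdot)-2C_0|\cdot-\varphi|^2$ on a small fixed ball about $\varphi$, and put $d=|\psi-\varphi|$. By (9),
$$2C_0d^2\le m(\omega,\psi)-m(\omega,\varphi)\le|\xi|d+C_0d^2+\nu .$$
So both $d^2$ and the middle term are $O(|\xi|^2+\nu)$. In particular $\psi$ is interior, and the slope at $\psi$ is at most $4C_0d$. Applying (A2) at $\psi$, and then (2), proves (10).

*Step 2: the fast phase.* Fix $\kappa\in(\frac12,\frac\alpha2)$. The fast phase lasts until the first time that $X\le\Lambda^{-\kappa}$, or until the stretch ends. During it $X^{2/\alpha}\gg\nu$, so (10) gives $|\xi|^2\ge cX^{2/\alpha}\gg1/\Lambda$. By (8),
$$X'\le-\tfrac12|\xi|^2+C/\Lambda\le-\tfrac14|\xi|^2 .$$
Hence $ds\le-CX^{-2/\alpha}dX$ and $|d\varphi|\le-CX^{-1/\alpha}dX$.

The first inequality bounds the duration by $C\Lambda^{2\kappa/\alpha-\kappa}\log\Lambda$. This is $o(\sqrt\Lambda)$, because $2\kappa/\alpha<1$ and $\kappa>\frac12$. So $\omega$ and $m^\star(\omega)$ change by $o(\Lambda^{-1/2})$.

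On the part of the given piece that lies in this phase, $X$ therefore falls by at most $\vartheta+o(1)$. The second inequality bounds the length of that part by $C\vartheta^{1-1/\alpha}+o(1)$.

*Step 3: the rest of the stretch.* If the fast phase ends before the stretch does, then at that moment
$$F=\Lambda\big(m^\star(\omega)-X\big)\ge\Lambda-o(\sqrt\Lambda).$$
By (5), the remaining rise of $F$ is $o(\sqrt\Lambda)$. By (6), the remaining path has length $o(1)$. ∎

### A.4 PROOF OF THEOREM 4.3

Let $t_{K+1}$ be the end of training. We show by induction that just before step $t_k$,
$$(\omega,\varphi)\to(\bar\omega,\varphi_k),\qquad F\ge\Lambda-O(\log\Lambda),\qquad\text{buffers}\le N^{-c}.$$
For $k=1$ this is (A1). Suppose that it holds for $k$. By (2) and (A2), $m^\star(\omega)\ge1-O(\nu)$.

*Step 1: the contaminated batch.* Its clean examples, and its correctly classified special examples, have gradients $O(N^{-c})$. For a misclassified special example, the softmax probability of the winning class tends to one.

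If there is a mistake, the batch gradient is therefore $-(\Lambda/B)(G_k+o(1))$ in the backbone and $O(\sqrt\Lambda)$ in the head. After clipping, it is $-\tau G_k/|G_k|+o(1)$ in the backbone and $O(\Lambda^{-1/2})$ in the head.

*Step 2: the buffers empty.* Follow the next $\lceil\Lambda^2\rceil$ steps. While the weights stay admissible, the new gradients are $O(N^{-c})$. So $b$ and $\sqrt v$ are within $O(N^{-c})$ of their values for one isolated gradient, and the update is Lipschitz in these two quantities.

The backbone thus follows the partial sums of the series for $d_k$, up to $o(1)$. In each coordinate the terms have one sign, so the partial sums have norm at most $|d_k|$. By regularity the weights stay admissible.

After these steps the buffers are again at most $N^{-c}$, and $\varphi=\varphi_k+d_k+o(1)$. The rescaled head $\omega$ has moved by $O(1/\Lambda)$, so $m^\star(\omega)\ge1-O(\nu)$ still holds.

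*Step 3: the clean stretch follows the ascent.* Let $\chi$ be the ascent from $\varphi_k+d_k$, and write $m$ for $m(\bar\omega,\cdot)$. On bounded intervals of $s$, (8) gives $\omega=\bar\omega+o(1)$. Apply (9) at $\varphi$ with $\psi=\chi$, and add its exact counterpart at $\chi$,
$$m(\varphi)\le m(\chi)+\langle\chi',\varphi-\chi\rangle+C_0|\varphi-\chi|^2 .$$
The result is $\langle\xi-\chi',\varphi-\chi\rangle\le2C_0|\varphi-\chi|^2+o(1)$. By (8) and Grönwall's inequality, $\varphi(s)-\chi(s)\to0$ uniformly on bounded intervals, for as long as the ascent and the stretch last.

*Step 4: the endpoint.* Fix a small $\vartheta>0$. If $m(\chi(0))\ge1$, put $s_0=0$. Otherwise choose $s_0$ such that $1-\vartheta\le m(\chi(s_0))<1$ and $|\chi(s_0)-\varphi_{k+1}|\le\vartheta$. The stretch cannot end before $s_0$, because (5) gives $F_{\rm end}/\Lambda\ge1-o(1)$.

By (5), $F$ rises by at most $(\vartheta+o(1))\Lambda$ after $s_0$. By Lemma A.2, the backbone then stays within $\vartheta+C\vartheta^{1-1/\alpha}+o(1)$ of $\varphi_{k+1}$, and hence inside $\mathscr V$. The same lemma gives $\omega\to\bar\omega$.

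Letting $\vartheta\to0$ proves convergence at step $t_{k+1}$. The bound on $F$ is (5), and the bound on the buffers is Lemma A.1. The clean margin was positive at every step. ∎

### A.5 PROOFS OF PROPOSITIONS 4.4 AND 4.5

*Proposition 4.4.* Let $F_j=2^jF(\theta_0)$. Stage $j$ runs from the first time that $F\ge F_j$ to the first time that $F\ge2F_j$. Apply Lemma A.1 to it with $\Lambda=3F_j$, $N=e^\Lambda$ and $c=1/7$. The weights are admissible while $\varphi\in\mathscr K$, $F\ge F_j/2$ and $F\ge c_0|w|^2/2$.

By (4), $F$ increases along the path, and the stage lasts $e^{2F_j}\Lambda^{O(1)}\le N$ steps. Its gradients are at most $\Lambda^{O(1)}e^{-F_j}$, so the buffers at its end are small enough for the next stage.

Put $\bar q=\int q_a\,d\lambda$. Euler's identity and the Cauchy–Schwarz inequality give, up to factors $1+O(N^{-c'})$,
$$\frac{d|w|^2}{dM}=4\bar q,\qquad\frac{dF}{dM}\ge|\nabla_wF|^2\ge\frac{4\bar q^{\,2}}{|w|^2}.$$
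By (2), $\bar q/F=1+O(\log\Lambda/\Lambda)$. Thus $\log(F/|w|^2)$ falls by at most $O(\log F_j/F_j)$ during stage $j$.

These losses, and the failure probabilities, have sums that tend to zero as $F_0$ grows. So $F\ge c_0|w|^2/2$ persists. Also $F\le C|w|^2$ on $\mathscr K$. Integrating (4) over the stages gives $F(\theta_t)=\log t+O(\log\log t)$. The last claim follows from (6) with $N=t'$. ∎

*Proposition 4.5(a).* Write $h_i=h(\varphi;x_i)$, let $U_y$ be row $y$ of $U(\omega)$, and put
$$m^\star(\omega)=\min_i\ \max_{|h|\le1}\ \min_{y'\ne y_i}\langle U_{y_i}-U_{y'},h\rangle .$$
This function is locally Lipschitz and is at least $m$.

Take convex weights $\lambda_{iy'}$ on the active pairs. Put $\lambda_i=\sum_{y'}\lambda_{iy'}$ and $\zeta_i=\sum_{y'}\lambda_{iy'}(U_{y_i}-U_{y'})$. Let $Q_i$ be the projection orthogonal to $h_i$. The combined gradient is $\xi=\sum_iDh_i^\top Q_i\zeta_i$. Because $DZ$ is onto,
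$$\sum_i|Q_i\zeta_i|\le C|\xi|.\tag{11}$$
Choose $i$ with $\lambda_i\ge1/n$, and put $\zeta=\zeta_i/\lambda_i$. Then $m^\star\le|\zeta|$ and $\langle\zeta,h_i\rangle=m>\frac12$. So
$$m^\star-m\le|\zeta|-m=\frac{|Q_i\zeta|^2}{|\zeta|+m}\le C|\xi|^2 .$$
This is (A2) with $\alpha=2$.

*Proposition 4.5(b).* Here $m(\omega,\varphi)=\omega^2m(1,\varphi)$, and $f=-m(1,\cdot)$ is continuous and subanalytic. Near each critical point $\varphi_0$ of such a function, $|f-f(\varphi_0)|^{\gamma}\le C\operatorname{dist}(0,\partial f)$ for some $\gamma<1$ (Bolte et al., 2007, Theorem 3.1). The subdifferential of a maximum of smooth functions is the convex hull of the active gradients.

Cover the compact set of maximizers by finitely many such neighbourhoods, small enough that $m$ does not exceed its value on the set. Take a common $\gamma\ge\frac12$. Then (A2) holds with $\alpha=1/\gamma$ and $m^\star(\omega)=\omega^2m(1,\bar\varphi)$. ∎

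### A.6 A LOCAL PERCEPTRON LEMMA

Both dose bounds use steps in a direction $G=\sum_jp_j\nabla q_j(u)$, summed over the special pairs. In Theorem 4.7 the $p_j$ are the perceptron's weights, $0$ or $1$, with ties broken arbitrarily. In Theorem 5.1 they are the softmax probabilities of the wrong classes. There we replace $H$ by the total cross-entropy of $S$ divided by $\Lambda$, which changes it by $O(1/\Lambda)$.

In both cases $H$ is convex in the margins, with subgradient $-p$. Moreover $\sum_jp_j\ge\frac12$ whenever $S$ contains a mistake.

**LEMMA A.3.** *Assume room. There is $\rho>0$ such that the following holds when $r\le\rho$ and $\delta\le\rho r$. Let a path start at $\bar u+o(1)$. While $S$ contains a mistake, let it alternate two moves:*

- *a step along $G$, of length between $\delta\min(1,|G|)$ and $C\delta$;*
- *a relaxation, which ends with $m\ge\frac12$.*

*Suppose that every iterate $u_0\in\mathscr B$ has a point $\psi=u_0+re+O(r^2)$, with $e$ as in (R1), with the following property. While the path stays within $2r$ of $\psi$, the first $k$ relaxations after $u_0$ raise $|u-\psi|^2$ by at most $\rho(k\delta r+r^2)$ in total.*

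*Then $S$ is classified correctly after $O(1/\delta)$ steps, and the path stays within $3r$ of $\mathscr B$.*

*Proof.* Start a *round* at $u_0\in\mathscr B$. End it when $S$ has no mistake or when $H(u)\le H(u_0)-\sigma r/4$.

Consider an iterate $u$ of the round with $|u-\psi|\le2r$. Pairs with $q_j(u_0)>\frac12$ have weight $0$ or $o(1)$ at $u$. For the other pairs, (R1) gives $q_j(\psi)\ge q_j(u_0)+\sigma r-O(r^2)$. By Taylor's formula and convexity,
$$\begin{aligned}\langle G,\psi-u\rangle&=\sum_jp_j\big(q_j(\psi)-q_j(u_0)\big)+\sum_jp_j\big(q_j(u_0)-q_j(u)\big)+O(r^2)\\&\ge\tfrac12\sigma r+H(u)-H(u_0)-O(r^2)-o(r)\ \ge\ \tfrac15\sigma r .\end{aligned}$$
In particular $|G|\ge\sigma/10$. Since $\delta\le\rho r$, the step lowers $|u-\psi|^2$ by at least $c\delta r$. After $k$ steps and relaxations,
$$0\le|u-\psi|^2\le(1+O(\rho))r^2-(c-\rho)k\delta r .$$
So the path remains within $2r$ of $\psi$ and within $3r$ of $u_0$. The round ends after $O(r/\delta)$ steps.

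There are at most $4\Delta/(\sigma r)+1$ rounds. Together they move the point by at most $12\Delta/\sigma+3r$, so every round starts in $\mathscr B$. ∎

### A.7 PROOF OF THEOREM 4.7

Work in a small neighbourhood $\mathscr V$ of $\mathscr B\cap\{m\ge1\}$. Proposition 4.5(a) gives (A2) there with $\alpha=2$.

Let $\xi$ be the velocity of the ascent at $\varphi$, and let $\psi$ be a nearby point with $m(\psi)\ge1\ge m(\varphi)$. In the notation of Appendix A.5,
$$\langle Q_i\zeta_i,h_i(\psi)-h_i\rangle=\langle\zeta_i,h_i(\psi)\rangle-\langle\zeta_i,h_i\rangle\langle h_i,h_i(\psi)\rangle\ge\lambda_i\big(m(\psi)-m(\varphi)\big)\ge0 .$$
By Taylor's formula and (11), $\langle\xi,\psi-\varphi\rangle\ge-C|\xi||\psi-\varphi|^2$. So the ascent multiplies the distance to $\psi$ by at most $\exp(C\times\text{length})$.

Let $\delta=|d_k|$ and $\varphi^+=\varphi_k+d_k$. The step lowers $m$ by $O(\delta)$, so by (7) the ascent has length $O(\sqrt\delta)$. Therefore
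$$|\varphi_{k+1}-\psi|\le(1+C\sqrt\delta)\,|\varphi^+-\psi|.\tag{12}$$
Taking $\psi=\varphi_k$ gives $|\varphi_{k+1}-\varphi_k|\le2\delta$.

*(i)* Here $\delta=\eta\tau$. The list $S$ has a mistake throughout a fixed neighbourhood of $\bar\varphi$, so $K^\star\ge c/\delta$.

For the upper bound take $r=\delta^{3/4}$. By (R2) and the implicit function theorem, there is a point $\psi=u_0+re+O(r^2)$ with $Z(\psi)=Z(u_0)$. It has $m(\psi)\ge1$. By (12), each relaxation raises $|u-\psi|^2$ by $O(r^2\sqrt\delta)=O(\delta^2)$, which is at most $\rho\delta r$ for small $\delta$.

Lemma A.3 gives $K^\star\le C/\delta$. It also keeps the recursion in $\mathscr V$, and its proof shows that $G_k\ne0$. Without ties the recursion is therefore regular. The induction in Appendix A.4 shows that the network has the same dose.

*(ii)* Again put $r=\delta^{3/4}$. For any unit vector $e\in\ker DZ(\varphi_k)$, take $\psi=\varphi_k+re+O(r^2)$ with $Z(\psi)=Z(\varphi_k)$. Squaring (12) and expanding about $\varphi_k$ gives
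$$\langle\varphi_{k+1}-\varphi^+,\ \psi-\varphi_k\rangle\ge-C\delta^2 .$$
Hence $\langle\varphi_{k+1}-\varphi^+,e\rangle\ge-C\delta^{5/4}$. This holds for every such $e$, so $P(\varphi_{k+1}-\varphi_k)=Pd_k+O(\delta^{5/4})$. Finally, $Z(\varphi_{k+1})=Z(\varphi_k)$ gives $(I-P)(\varphi_{k+1}-\varphi_k)=O(\delta^2)$. ∎

### A.8 PROOF OF THEOREM 5.1

*The contaminated batches.* Each moves $u$ along $G$ by $(\eta/R)\min(\tau,R^{L-1}|G|/B)$, which lies between $\delta\min(1,|G|)$ and $C\delta$. Its clean examples add $O(N^{-c})$. A spaced stream has $\Lambda^{O(1)}$ contaminated batches, so these errors and those of Lemma A.1 sum to $o(1)$.

*The clean stretches.* Put $f(u)=F(Ru)/\Lambda$. By (5), $f\ge1-o(1)$ before each contaminated batch. The batch lowers $f$ by at most $C\delta$, so $m(u)\ge\frac12$ throughout.

After a change of clock, a stretch satisfies $u'=\nabla f+O(N^{-c'})$, with $c\le|\nabla f|\le C$. Its duration and its length are thus at most $C$ times the rise of $f$.

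Let $f_1=1+C_1\log\Lambda/\Lambda$, with $C_1$ large. While $f\ge f_1$, (4) gives $dF/dt\le\Lambda^{C-C_1}/N$. So the total rise of $f$ above $f_1$, over all stretches, is $o(1)$. The function $\min(f,f_1)$ equals $1+o(1)$ before every contaminated batch, and each such batch lowers it by at most $C\delta$. Consequently,
$$\text{any }k\text{ consecutive stretches after }t_1\text{ have total duration and length at most }Ck\delta+o(1).\tag{13}$$

*Lower bound.* After $k$ contaminated batches, $|u-\bar u|\le Ck\delta+o(1)$. Since $H(\bar u)>0$, the dose is at least $c/\delta$.

*Upper bound.* Fix a small constant $r$ and put $\psi=u_0+re$. Every clean margin at $\psi$ exceeds its value at $u_0$ by at least $\sigma r/2$. So $f(\psi)>f_1$ for large $N$.

The Hessian of $f$ is an average of the Hessians of the margins, minus $\Lambda$ times a covariance matrix. Hence
$$f(\psi)\le f(u)+\langle\nabla f(u),\psi-u\rangle+C|\psi-u|^2 .$$
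While $f(u)\le f(\psi)$ and $|u-\psi|\le2r$, this gives $(|u-\psi|^2)'\le Cr^2$. While $f(u)>f(\psi)$, the total clean motion is $o(1)$.

By (13), $k$ relaxations raise $|u-\psi|^2$ by at most $Cr^2k\delta+o(1)$. For $r$ small and $N$ large, this is at most $\rho(k\delta r+r^2)$. Lemma A.3, with $\delta_0\le\rho r$, bounds the dose by $C/\delta$. ∎
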